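# A Short Proof of Parametric Bootstrap Consistency for Differentially Private Confidence Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

We aim to simplify the theory behind private confidence intervals from the parametric bootstrap. Ferrando, Wang and Sheldon (2022) showed that these intervals are consistent for exponential families and for linear regression with perturbed sufficient statistics. We give a short, self-contained proof of each result. For exponential families, one deterministic function is both the cumulant generating function of the score and the nonlinear part of the private objective. Expanding it once yields existence of the estimator, asymptotic equivariance and bootstrap consistency, in any dimension and under weaker hypotheses. For regression, we couple the bootstrap pivot so that it converges in probability to a Gaussian vector independent of the data.

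## 1 Introduction

A differentially private estimate is random for two reasons, sampling and privacy noise, and a confidence interval has to account for both.

Ferrando, Wang and Sheldon (2022), henceforth FWS, simulate both with the parametric bootstrap. Their main result is that this is consistent in two settings: exponential families (their Theorem 2) and linear regression (their Theorem 3). The first proof, written for a scalar parameter, expands the score equation, verifies Lindeberg's condition for a triangular array, and applies a theorem of Beran (their Theorem 1). The second replaces the estimates by deterministic sequences and then transfers the conclusion back to random ones.

This paper removes those steps. If $A$ is the log-partition function and $\theta_n\to\theta$, then

$$
K_n(s)=n\big[A(\theta_n+s/\sqrt n)-A(\theta_n)\big]-\sqrt n\,s^T\nabla A(\theta_n)
\;\longrightarrow\;\tfrac12 s^T\nabla^2A(\theta)\,s. \tag{1}
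$$

We use this limit twice. The normalized score has cumulant generating function exactly $K_n$, so it is asymptotically normal. The rescaled private objective is exactly a linear function minus $K_n$, so its maximizer is asymptotically linear in the score. For regression, we generate the bootstrap's Gaussian term from one fixed standard normal vector, after which conditioning on the data costs a single inequality.

We first fix notation and recall what bootstrap consistency means. We then state the three theorems, numbered as in FWS, and compare our arguments with earlier ones. Complete proofs are in the appendix. The proofs of Theorems 2 and 3 each stand alone, and neither uses Theorem 1.

There are two limitations. Like the original theorems, ours are asymptotic and concern data that follow the model, so they do not cover bias from clamping. Also, the individual devices we use are classical, and Section 6 credits them. Our contribution is an arrangement that makes the rest of the usual machinery unnecessary.

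## 2 Background

A randomized algorithm is $\epsilon$-differentially private if changing one record multiplies the probability of any set of outputs by at most $e^\epsilon$ (Dwork et al., 2006). A sum of bounded per-record terms can be made private by adding Laplace noise whose scale does not depend on the sample size $n$. We assume only that the noise added to sufficient statistics is independent of the data, and that its law depends on neither $n$ nor the parameter. No moments are required.

Write $\rightsquigarrow$ for convergence in distribution. For laws $H,H'$ on $\mathbb R^m$ with distribution functions $F,F'$, let $d_K(H,H')=\sup_t|F(t)-F'(t)|$.

We use Slutsky's lemma and the continuous mapping theorem. For regression we also use the law of large numbers and the i.i.d. central limit theorem. The only other limit theorems we need are the following.

**Fact 1** (Curtiss, 1942, with the Cramér–Wold device). *If $\log\mathbb E\,e^{s^TZ_n}\to\frac12s^T\Sigma s$ for every $s\in\mathbb R^m$, then $Z_n\rightsquigarrow\mathcal N(0,\Sigma)$.*

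**Fact 2** (Pólya; van der Vaart, 1998, Lemma 2.11). *If $H_n\rightsquigarrow H$ and $H$ has a continuous distribution function, then $d_K(H_n,H)\to0$.*

## 3 Parametric Bootstrap

Let $x_1,\dots,x_n$ be i.i.d. from $P_\theta$, where $\theta$ is an interior point of $\Theta\subseteq\mathbb R^m$. A private algorithm returns measurable estimates $\hat\theta_n\in\Theta$ of $\theta$ and $\hat\tau_n$ of a target $\tau(\theta)$. A bootstrap replicate $\hat\tau_n^*$ comes from running the same algorithm, with fresh noise, on $n$ draws from $P_{\hat\theta_n}$. The *pivot* and *bootstrap pivot* are

$$
U_n=\sqrt n\big(\hat\tau_n-\tau(\theta)\big),\qquad U_n^*=\sqrt n\big(\hat\tau_n^*-\hat\tau_n\big).
$$

Let $\omega$ denote the original data and privacy noise, and let $\hat H_n$ be the conditional law of $U_n^*$ given $\omega$.

For a single coordinate of the target, let $\hat q_\gamma$ be the $\gamma$-quantile under $\hat H_n$. The pivotal interval and Efron's percentile interval are, respectively,

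$$
\Big[\hat\tau_n-\frac{\hat q_{1-\alpha/2}}{\sqrt n},\ \hat\tau_n-\frac{\hat q_{\alpha/2}}{\sqrt n}\Big]
\quad\text{and}\quad
\Big[\hat\tau_n+\frac{\hat q_{\alpha/2}}{\sqrt n},\ \hat\tau_n+\frac{\hat q_{1-\alpha/2}}{\sqrt n}\Big].
$$

## 4 Bootstrap Theory

### 4.1 Consistency

**Definition 1.** The bootstrap is *consistent* if $d_K\big(\hat H_n,\operatorname{Law}(U_n)\big)\xrightarrow{P}0$.

The definition applies to any way of generating replicates, including the hybrid scheme of Section 5. Its standard consequence is correct coverage (compare van der Vaart, 1998, Lemma 23.3).

**Lemma 1.** *If the bootstrap is consistent and $U_n\rightsquigarrow\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, then the coverage of both intervals tends to $1-\alpha$ in each coordinate.*

### 4.2 Parametric bootstrap consistency

Let $H_n(\vartheta)$ be the law of $\sqrt n(\hat\tau_n-\tau(\vartheta))$ when the data come from $P_\vartheta$.

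**Definition 2** (Beran, 1997). The estimator is *asymptotically equivariant* at $\theta$, with limit $H$, if $H_n(\theta+h_n/\sqrt n)\rightsquigarrow H$ whenever $h_n$ converges.

**Theorem 1.** *Suppose $\sqrt n(\hat\theta_n-\theta)=O_P(1)$, and $\hat\tau_n$ is asymptotically equivariant at $\theta$ with a limit whose distribution function is continuous. Then $d_K\big(H_n(\hat\theta_n),H_n(\theta)\big)\xrightarrow{P}0$.*

If $\hat\tau_n=\tau(\hat\theta_n)$, then $\hat H_n=H_n(\hat\theta_n)$ and the conclusion is bootstrap consistency. The proof in FWS makes this identification as well. In other cases the replicate must be centered at $\tau(\hat\theta_n)$. For example, for the mean of $\mathcal N(\theta,1)$, the choices $\hat\tau_n=\bar x$ and $\hat\theta_n=\bar x+n^{-1/2}$ give $U_n\sim\mathcal N(0,1)$ but $U_n^*\sim\mathcal N(1,1)$.

## 5 Applications

We now state the two main results. Both concern sufficient statistic perturbation (SSP).

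**Exponential families.** Let $P_\vartheta$ have density $\exp(\vartheta^TT(x)-A(\vartheta))$ with respect to a base measure $\nu$, where

$$
A(\vartheta)=\log\int e^{\vartheta^TT}\,d\nu\in(-\infty,\infty].
$$

The function $A$ is convex on $\mathbb R^m$ and smooth on the interior of $\{A<\infty\}$ (Brown, 1986, Chapters 1–2). Its Hessian is the Fisher information $I(\vartheta)$. The parameter space $\Theta$ may be any subset of $\{A<\infty\}$.

The target is $\theta$ itself. With privacy noise $w$, the estimator is

$$
\hat\theta_n\in\operatorname*{argmax}_{\vartheta\in\Theta}\ \vartheta^T\Big(\sum_{i=1}^nT(x_i)+w\Big)-nA(\vartheta). \tag{SSP-MLE}
$$

If no maximizer exists, $\hat\theta_n$ is an arbitrary point of $\Theta$.

**Theorem 2.** *Let $\theta$ be interior to $\Theta$, with $I(\theta)$ positive definite. For every sequence $\theta_n\to\theta$, (SSP-MLE) has a solution with probability tending to one under $P_{\theta_n}$, and*

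$$
H_n(\theta_n)\rightsquigarrow\mathcal N\big(0,I(\theta)^{-1}\big).
$$

*In particular, $\hat\theta_n$ is asymptotically equivariant. Moreover, the parametric bootstrap is consistent.*

FWS assume the regularity conditions of Davison (2003, Section 4.4.2), which include our two hypotheses. They consider sequences $\theta_n=\theta+h_n/\sqrt n$. Allowing all $\theta_n\to\theta$ costs nothing in (1), and it shortens the passage to the bootstrap: we take $\theta_n$ to be nearly the worst parameter in a slowly shrinking ball.

**Linear regression.** Let $y_i=\beta^T\mathbf x_i+u_i$, where the pairs $(\mathbf x_i,u_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. The error $u_i$ is independent of $\mathbf x_i$ and has mean zero and finite variance $\sigma^2$. Let $Q=\mathbb E[\mathbf x_i\mathbf x_i^T]$ be finite. As is implicit in FWS, $Q$ is invertible and $\sigma^2>0$.

Write $X,\mathbf y,\mathbf u$ for the design matrix, responses and errors. With a symmetric noise matrix $V$ and a noise vector $w$, set

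$$
\hat\beta_n=(X^TX+V)^{-1}(X^T\mathbf y+w),\qquad \hat Q_n=\frac{X^TX+V}{n}. \tag{SSP-OLS}
$$

The private variance estimate is

$$
\hat\sigma_n^2=\frac{\|\mathbf y-X\hat\beta_n\|^2+\zeta_n}{n-p}. \tag{2}
$$

Here $\zeta_n$ is Laplace noise calibrated to the range of one squared residual over the analyst's fixed data bounds. Its scale is therefore at most a constant times $(1+\|\hat\beta_n\|)^2$.

The formula printed in FWS can be read as adding $\zeta_n$ after the division, in which case the noise would not vanish. Their noise scale is that of the sum, and their proof takes $\hat\sigma_n^2$ to be consistent, so we use (2). Our theorem also covers every other consistent variance estimate.

**Hybrid parametric bootstrap for OLS.** The FWS replicate uses only released quantities. Given $\omega$, draw $Z_n^*\sim\mathcal N(0,\hat\sigma_n^2\hat Q_n)$ and an independent copy $(V^*,w^*)$ of the noise, and put

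$$
\hat\beta_n^*=\Big(\hat Q_n+\frac{V^*}{n}\Big)^{-1}\Big(\hat Q_n\hat\beta_n+\frac{Z_n^*}{\sqrt n}+\frac{w^*}{n}\Big). \tag{3}
$$

If an inverse or the normal law is undefined, any convention may be used.

**Theorem 3.** *We have $\sqrt n(\hat\beta_n-\beta)\rightsquigarrow\mathcal N(0,\sigma^2Q^{-1})$. The hybrid bootstrap is consistent whenever $\hat\sigma_n^2\xrightarrow{P}\sigma^2$, and the estimate (2) has this property.*

By Lemma 1, both intervals have asymptotic coverage $1-\alpha$ in both settings.

## 6 Related work

The proofs of FWS are the only ones we know of Theorems 2 and 3 in their original form. Wang, Chang and Awan (2025) extend the equivariance approach to indirect estimators, under a longer list of identifiability and smoothness conditions. Chadha, Duchi and Kuditipudi (2024) study non-parametric resampling and deduce consistency from that of a nearby non-private estimator.

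Asiaee and Pal (2026) derive the limit law of SSP-MLE for bounded statistics and Gaussian noise by applying the delta method to $(\nabla A)^{-1}$. This is the textbook route (van der Vaart, 1998, Chapter 4), and it is the shortest alternative we know. At a fixed parameter, however, it gives neither equivariance nor bootstrap consistency. Completing it calls for a triangular-array limit theorem with a uniform delta method, or for local asymptotic normality with Le Cam's third lemma. The table compares the routes.

| Task | FWS | Completed delta-method route | This paper |
|---|---|---|---|
| Normal limit under a moving parameter | Lindeberg–Feller | Triangular-array CLT or Le Cam's third lemma | Read off from (1) |
| A solution exists near $\theta$ | Presupposed by the remainder bound | Inverse function theorem | (1) on a sphere |
| Linearization | Score expansion with third derivatives | Delta method | The same step |
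| Passage to the bootstrap | Theorem 1 and a sequence lemma | Theorem 1 or a subsequence argument | One worst-case sequence |
| Hybrid bootstrap | A general limit lemma, deterministic sequences and a transfer lemma | Not addressed | One coupling |

The closest work in method is non-private. Fahrmeir and Kaufmann (1985) treat generalized linear models at a fixed parameter. They use moment generating functions for the score and concavity on a sphere for existence, and then expand the score equation separately. Centering the sphere at the maximizer of the approximating quadratic makes that expansion unnecessary. This is the argument of Hjort and Pollard (1993, Lemma 2), who obtain the limit of the score from central limit theorems. We take one device from each paper and run both from (1), along a moving parameter and with privacy noise.

Checking a bootstrap along convergent sequences of models goes back at least to Beran (1984). Proving bootstrap consistency by coupling goes back to Bickel and Freedman (1981).

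## 7 Conclusion

For SSP in exponential families, bootstrap consistency follows from one second-order expansion of the log-partition function. For the hybrid regression bootstrap, it follows from a coupling under which the bootstrap pivot has a limit independent of the data. Neither proof needs the Lindeberg–Feller theorem, an inverse function theorem, or Beran's equivariance criterion.

## A Proofs for Bootstrap Theory

*Proof of Lemma 1.* Passing to one coordinate does not increase $d_K$, so take the target to be scalar. By consistency and Fact 2, the distribution function of $\hat H_n$ converges uniformly, in probability, to that of $\mathcal N(0,\Sigma)$. The latter is continuous and strictly increasing, so each $\hat q_\gamma$ converges in probability to its $\gamma$-quantile.

The pivotal interval covers exactly when $U_n\in[\hat q_{\alpha/2},\hat q_{1-\alpha/2}]$, and the percentile interval exactly when $-U_n$ lies there. By Slutsky's lemma and symmetry, both probabilities tend to $1-\alpha$. ∎

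*Proof of Theorem 1.* Let $H$ be the limit and put $D_n(\vartheta)=d_K(H_n(\vartheta),H)$. Fix $R$ and let $B_n=\{\vartheta\in\Theta:\|\vartheta-\theta\|\le R/\sqrt n\}$. Choose $\theta+h_n/\sqrt n\in B_n$ at which $D_n$ is at least half its supremum over $B_n$.

Every subsequence of $(h_n)$ has a further subsequence that converges. Placing its limit at the missing indices gives a convergent sequence, so equivariance and Fact 2 show that $\sup_{B_n}D_n\to0$ along that further subsequence. Hence $\sup_{B_n}D_n\to0$ along all $n$, and for every $\delta>0$,

$$
\limsup_n\mathbb P\big(D_n(\hat\theta_n)+D_n(\theta)>\delta\big)\le\limsup_n\mathbb P\big(\sqrt n\|\hat\theta_n-\theta\|>R\big).
$$

Let $R\to\infty$ and apply the triangle inequality. ∎

## B Proofs for Exponential Families

*Proof of Theorem 2.* Write $I=I(\theta)$ and $H=\mathcal N(0,I^{-1})$. Let the data come from $P_{\theta_n}$, with $n$ large enough that $\theta_n$ is interior to $\Theta$.

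The function $K_n:\mathbb R^m\to(-\infty,\infty]$ in (1) is convex. For $s$ in a bounded set and $n$ large, Taylor's theorem gives $K_n(s)=\frac12s^TI(\tilde\theta)s$, with $\tilde\theta$ on the segment from $\theta_n$ to $\theta_n+s/\sqrt n$. Since $I(\cdot)$ is continuous at $\theta$,

$$
r_n(s):=K_n(s)-\tfrac12s^TIs\to0\quad\text{uniformly on bounded sets.} \tag{4}
$$

**The score.** Let $Z_n=n^{-1/2}\sum_i\big(T(x_i)-\nabla A(\theta_n)\big)$. The definition of $A$ gives $\mathbb E\,e^{v^TT(x_i)}=e^{A(\theta_n+v)-A(\theta_n)}$, and hence $\log\mathbb E\,e^{s^TZ_n}=K_n(s)$. By (4) and Fact 1, $Z_n\rightsquigarrow\mathcal N(0,I)$. Therefore

$$
L_n:=I^{-1}\big(Z_n+w/\sqrt n\big)\rightsquigarrow H. \tag{5}
$$

**The maximizer.** At $\vartheta=\theta_n+s/\sqrt n$, the objective in (SSP-MLE) equals $M_n(s)=s^TIL_n-K_n(s)$ plus a term free of $s$. Completing the square,

$$
M_n(L_n+v)-M_n(L_n)=-\tfrac12v^TIv+r_n(L_n)-r_n(L_n+v). \tag{6}
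$$

Fix $\delta,R>0$, and let $\lambda>0$ be the least eigenvalue of $I$. For all large $n$, every $s$ with $\|s\|\le R+\delta$ corresponds to an interior point of $\Theta$ and satisfies $|r_n(s)|<\lambda\delta^2/4$.

On the event $\|L_n\|\le R$, the difference (6) is then negative for $\|v\|=\delta$. By concavity of $M_n$, it is negative for all $\|v\|\ge\delta$. Also, $M_n$ is continuous on the closed $\delta$-ball around $L_n$, so it attains a maximum there. Thus (SSP-MLE) has a solution, and every solution satisfies

$$
\|\sqrt n(\hat\theta_n-\theta_n)-L_n\|<\delta.
$$

By (5), $\limsup_n\mathbb P(\|L_n\|>R)\to0$ as $R\to\infty$. So a solution exists with probability tending to one, and $\sqrt n(\hat\theta_n-\theta_n)=L_n+o_P(1)\rightsquigarrow H$. Taking $\theta_n=\theta+h_n/\sqrt n$ gives equivariance.

**The bootstrap.** Put $D_n(\vartheta)=d_K(H_n(\vartheta),H)$ and $B_n=\{\vartheta\in\Theta:\|\vartheta-\theta\|\le n^{-1/4}\}$. Choose $\theta_n\in B_n$ with $D_n(\theta_n)\ge\frac12\sup_{B_n}D_n$. Since $\theta_n\to\theta$, the limit just proved and Fact 2 give $\sup_{B_n}D_n\to0$.

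The same limit along the constant sequence $\theta$ shows that, under $P_\theta$, we have $\hat\theta_n\in B_n$ with probability tending to one. On that event,

$$
d_K\big(\hat H_n,H_n(\theta)\big)=d_K\big(H_n(\hat\theta_n),H_n(\theta)\big)\le2\sup_{B_n}D_n\to0.\qquad∎
$$

**Remark.** The noise enters only through (5). Suppose its law varies with $n$, and $w_n/\sqrt n\rightsquigarrow W$. The proof then applies unchanged with $H$ the law of $I^{-1}(Z+W)$, where $Z\sim\mathcal N(0,I)$ is independent of $W$. This law has a density, so Fact 2 still applies. In particular, the bootstrap remains consistent for the Laplace mechanism with $\epsilon=c/\sqrt n$, where privacy noise and sampling noise have the same order.

## C Proofs for OLS

*Proof of Theorem 3.* Let $U_n=\sqrt n(\hat\beta_n-\beta)$, $U_n^*=\sqrt n(\hat\beta_n^*-\hat\beta_n)$ and $H=\mathcal N(0,\sigma^2Q^{-1})$.

**The estimator.** By the law of large numbers, $\hat Q_n\xrightarrow{P}Q$, so $\hat Q_n$ is positive definite with probability tending to one. Substituting $\mathbf y=X\beta+\mathbf u$ in (SSP-OLS) gives

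$$
U_n=\hat Q_n^{-1}\Big(\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_iu_i+\frac{w-V\beta}{\sqrt n}\Big).
$$

The summands are i.i.d. with mean zero and covariance $\sigma^2Q$. The central limit theorem and Slutsky's lemma give $U_n\rightsquigarrow H$. In particular, $\hat\beta_n\xrightarrow{P}\beta$.

**The bootstrap.** Assume $\hat\sigma_n^2\xrightarrow{P}\sigma^2$. Take a standard normal vector $G$ and one copy $(V^*,w^*)$ of the noise, independent of each other and of $\omega$, and use them for every $n$. Setting $Z_n^*=(\hat\sigma_n^2\hat Q_n)^{1/2}G$ gives the replicate its prescribed conditional law. With probability tending to one, (3) is defined and rearranges to

$$
U_n^*=\Big(\hat Q_n+\frac{V^*}n\Big)^{-1}\Big((\hat\sigma_n^2\hat Q_n)^{1/2}G+\frac{w^*-V^*\hat\beta_n}{\sqrt n}\Big).
$$

Inverses and square roots are continuous at positive definite matrices, so $U_n^*\xrightarrow{P}L:=\sigma Q^{-1/2}G$ on the joint probability space. The vector $L$ has law $H$ and is independent of $\omega$.

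Fix $\delta>0$. The events $\{U_n^*\le t\}$ and $\{L\le t\}$ can differ only if $\|U_n^*-L\|>\delta$, or if $|L_j-t_j|\le\delta$ for some coordinate $j$. Each $L_j$ has a bounded density, so for a constant $C$ depending only on $H$,

$$
d_K(\hat H_n,H)\le\mathbb P\big(\|U_n^*-L\|>\delta\mid\omega\big)+C\delta.
$$

The first term on the right has expectation tending to zero, and $\delta$ is arbitrary. Hence $d_K(\hat H_n,H)\xrightarrow{P}0$. Fact 2 gives $d_K(\operatorname{Law}(U_n),H)\to0$, and consistency follows.

**The variance estimate.** Since $\|X(\hat\beta_n-\beta)\|^2=U_n^T(X^TX/n)U_n=O_P(1)$, the triangle inequality and the law of large numbers give

$$
\frac{\|\mathbf y-X\hat\beta_n\|}{\sqrt n}=\frac{\|\mathbf u\|}{\sqrt n}+o_P(1)\xrightarrow{P}\sigma.
$$

Finally, $\zeta_n=O_P(1)$ because $\hat\beta_n=O_P(1)$. So the estimate (2) converges in probability to $\sigma^2$. ∎
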